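# Affinity Clustering Below Linear Memory: Exact Spanning Trees in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Several widely used hierarchical clusterings are determined by the minimum spanning tree (MST) of a graph. For graphs with $n$ vertices and $m=n^{1+c}$ edges, Bateni *et al.* compute the MST in $\lceil\log(c/\epsilon)\rceil+1$ rounds of massively parallel computation with $\tilde O(n^{1+\epsilon})$ space per machine. Later work reached $O(1)$ rounds with $O(n)$ space per machine.

We show that constant rounds do not require linear space. For every constant $d\ge1$, the exact MST of such a graph can be found **deterministically in $O(d)$ rounds with $O(n/\log^d n)$ words per machine and optimal total space $O(m)$**. The same holds for affinity clustering and single linkage, although no machine can store the tree. These bounds come from a trade-off between rounds, local space and number of machines that applies to all graphs. We prove a lower bound of the same order for a restricted class of algorithms.

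## 1 Introduction

Hierarchical clustering describes a data set at all scales at once. When the data form a large weighted graph, the hierarchy must be computed on many machines. The main costs are then the number of communication rounds and the memory of each machine.

Bateni *et al.* [4] introduced affinity clustering and reduced it, along with single linkage, to the MST problem. Their main theorem is the first row of the table below. The strongest later result for general weighted graphs is due to Nowicki [17]. Both algorithms finish by collecting a spanning subgraph on one machine, so both need $\Omega(n)$ local space. With $n/\mathrm{polylog}\,n$ space, the best previous bound we know of is $O(\log\log n)$ rounds, even for connectivity.

| Result, for $m=n^{1+c}$ | Problem | Words per machine | Rounds | Deterministic |
|---|---|---|---|---|
| Bateni *et al.* [4] | MST | $\tilde O(n^{1+\epsilon})$ | $\lceil\log(c/\epsilon)\rceil+1$ | no |
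| Nowicki [17] | MST | $O(n)$ | $O(1)$ | yes |
| Assadi *et al.* [3] | connectivity | $n/\mathrm{polylog}\,n$ | $O(\log\log n)$ | no |
| **This paper** | MST | $O(n/\log^d n)$ | $O(d)$ | yes |

The paper makes three contributions.

First, for $M$ machines of space $O(n/t)$, we give a deterministic MST algorithm that takes
$$O\!\left(1+\frac{\log t}{\log(1+\log_t M)}\right)$$
rounds. Standard contraction followed by Nowicki's algorithm takes $O(\log t)$ rounds, so the gain is the denominator. On a dense graph, the machines needed just to store the input make this bound constant for every polylogarithmic $t$. In particular, a machine may have less than one bit of memory per vertex. The constant in the round bound does not depend on $c$, but we have not optimized it.

Second, we compute the whole affinity hierarchy within the same bound. The reduction in [4] stores the tree on one machine, which is no longer possible. We replace it by a constant-round simulation of the first $\log t$ phases of Borůvka's algorithm on the tree.

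Finally, we prove that algorithms which route and concatenate paths by input-independent rules need the same order of rounds. For them, with polynomially many machines, a polylogarithmic saving in space is the most that constant rounds allow. This lower bound does not cover unrestricted algorithms.

## 2 Related Work

Two lines of research lead to our results. The first concerns parallel spanning trees. Lattanzi *et al.* [15] and Bateni *et al.* [4] discard edges using superlinear local space. Jurdziński and Nowicki [14] obtained constant rounds in the Congested Clique, and Nowicki [17] did so deterministically with linear local and total space. Fischer *et al.* [9] allow all machines but one to be small. Oh and Shin [18] use constant rounds and strongly sublinear space for *approximate* MSTs of *metrics*. For exact MSTs, the 1-vs-2-cycles conjecture implies that space $n^{1-\Omega(1)}$ requires $\Omega(\log n)$ rounds. This includes dense graphs, since the cycles can be padded with heavy edges.

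Our algorithm borrows from this line. Truncated Prim searches followed by contraction onto sampled leaders were used by Behnezhad *et al.* [6, 7] in a model with adaptive access to a distributed hash table; see also [2, 18]. Our derandomization is the method of Luby [16], used in this setting by Coy and Czumaj [8], among others. The Euler tour technique is from [19], and our tree partition is a variant of the bridges of Gazit, Miller and Teng [10].

The second line concerns parallel joins. The HyperCube scheme of Afrati and Ullman [1] and Beame, Koutris and Suciu [5] assigns a machine to each tuple of data blocks. Beame *et al.* derive round trade-offs for path queries, with lower bounds for tuple-based algorithms. Im and Moseley [13] prove a related restricted lower bound for connectivity. Our starting observation is that a HyperCube of *growing* dimension can execute about $\log n/\log\log n$ adaptive reads at once when $t$ is polylogarithmic. Our lower bound follows the viewpoint of [5, 13], and covers the range where $\log_t M$ is unbounded.

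## 3 Spanning Trees and Their Clusterings

The input is a simple graph $G$ on $[n]$ with $m$ edges. Each weight fits in $O(1)$ words, and ties are broken so that weights are distinct. We write $\mathrm{MSF}(H)$ for the minimum spanning forest of $H$. We use two standard facts:

- An edge is in $\mathrm{MSF}(H)$ exactly when it is the lightest edge of some cut.
- An edge is outside $\mathrm{MSF}(H)$ exactly when its endpoints are connected by lighter edges.

Logarithms have base 2 unless another base is shown.

**Affinity clustering:** Let $G$ be connected, and start from singleton clusters. In each *phase*, every cluster selects its lightest outgoing edge, and the clusters merge along the selected edges. The process is the same on $G$ as on its MST [4, Theorem 9]. The *level* of an MST edge is the phase in which it is selected. The levels determine the hierarchy. The affinity clustering with $\kappa$ clusters is obtained by ordering the MST edges by (level, weight) and deleting the last $\kappa-1$.

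**Single linkage:** The clustering with $\kappa$ clusters is obtained by deleting the $\kappa-1$ heaviest MST edges.

## 4 Local Properties of Spanning Forests

We begin with a way of finding forest edges from few reads. All proofs not given in the text appear in the appendix.

**Definition 1** ($k$-search). *The $k$-search from $v$ starts with $A=\{v\}$. While $|A|<k$ and some edge leaves $A$, it takes the lightest such edge and adds its other endpoint to $A$. The final set is denoted by $A_v$.*

**Lemma 1.** *In a simple graph $H$, every edge taken by a $k$-search belongs to $\mathrm{MSF}(H)$. If $|A_v|<k$, the edges taken form the MST of the component of $v$. The search needs to read only the $k$ lightest edges at each vertex of $A_v$.*

The union of all searches may contain long paths, so we cannot afford to contract its components. It is enough to merge arbitrary subsets of them, connected or not.

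For a map $\varphi$ on the vertices of $H$, let $H/\varphi$ be obtained by identifying vertices with the same image, removing loops, and keeping the lightest edge in each parallel class. Edges keep their identities and weights.

**Lemma 2.** *Let $F\subseteq\mathrm{MSF}(H)$, and suppose that every vertex $v$ is connected to $\varphi(v)$ in $F$. Then $\mathrm{MSF}(H)=F\cup\mathrm{MSF}(H/\varphi)$.*

## 5 Distributed Algorithms

### 5.1 Constant Round Algorithm With Sublinear Space

**Theoretical Model.** In the $\mathcal{MPC}$ model there are $M$ machines, each with $O(S)$ words of $O(\log n)$ bits. In a round, every machine performs a polynomial-time computation and then sends and receives $O(S)$ words. Input and output are distributed over the machines. We fix a constant $\delta\in(0,1)$ and assume that $n$ is large and
$$n^\delta\le S\le n/2,\qquad m+n\le MS\le n^3 .$$
Hidden constants depend only on $\delta$. Put
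$$t=\frac nS,\qquad R=1+\frac{\log t}{\log(1+\log_t M)} .$$
Note that $M\ge t\ge2$.

Sorting and prefix operations on $O(MS)$ words take $O(1)$ rounds deterministically [11, 12]. So do their usual consequences: aggregation by key, moving groups of $O(S)$ words to single machines, and answering $O(S)$ nonadaptive one-word table lookups per machine. We also use one published algorithm.

**Theorem 3** (Nowicki [17, Corollary 2.4]). *The MST of a connected graph with $n'$ vertices and $m'$ edges can be computed deterministically in $O(1)$ rounds of $\mathcal{MPC}$, with $O(n')$ words per machine and $O(m')$ words in total.*

Our main result is the following.

**Theorem 4.** *The minimum spanning forest and the connected components of $G$ can be computed deterministically in $O(R)$ rounds of $\mathcal{MPC}$ on $M$ machines with $O(S)$ words each.*

The algorithm uses the parameter
$$k=\max\Big\{81,\ \min\big\{\lfloor t\rfloor,\ \lfloor\tfrac14\log_t M\rfloor\big\}\Big\}.$$

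---

**Algorithm 1** Minimum Spanning Forest With Sublinear Space

**Input:** A weighted graph $G$. **Output:** $\mathrm{MSF}(G)$.

1. Set $H\leftarrow G$ and $F\leftarrow\emptyset$.
2. While $H$ has more than $S$ vertices:
   - (a) For each vertex, store its $k$ lightest edges (or all, if fewer) in one table cell.
   - (b) Run the $k$-search from every vertex, and add the edges taken to $F$.
   - (c) Delete every vertex $v$ with $|A_v|<k$.
   - (d) Choose a set $C$ of leaders for the remaining sets $A_v$, using Lemma 6.
   - (e) Set $\varphi(v)=\min(A_v\cap C)$ if this set is nonempty, and $\varphi(v)=v$ otherwise.
   - (f) Set $H\leftarrow H/\varphi$.
3. Compute $\mathrm{MSF}(H)$ using Theorem 3, and return $F\cup\mathrm{MSF}(H)$.

---

Step (b) is sequential, since each read depends on the earlier ones. The next lemma removes this dependence by trying every possible sequence of blocks in which the reads could fall.

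**Lemma 5.** *Consider a table of at most $2n$ cells of $O(k)$ words each. Suppose that a deterministic polynomial-time procedure, started at a cell, reads that cell and at most $k-1$ further cells adaptively, uses $O(k^2)$ words, and returns $O(k)$ words. Then it can be run from all cells simultaneously in $O(1)$ rounds.*

Step (d) needs few leaders that meet most of the sets.

**Lemma 6.** *Let $U\subseteq[2n]$ have size $N$, and let $(A_v)$ be a family of at most $N$ subsets of $U$, each of size $k$. In $O(1)$ rounds we can deterministically find $C\subseteq U$ such that*
$$|C|+|\{v:A_v\cap C=\emptyset\}|\le N/k^{1/4}.$$

**Lemma 7.** *Algorithm 1 returns $\mathrm{MSF}(G)$. It can be implemented, together with a labeling of the components, in $O(R)$ rounds within the space bounds of the model.*

Lemma 7 proves Theorem 4. We now specialize to constant rounds.

**Corollary 8.** *For every $d\ge1$ there is a constant $B_0$ such that the following holds for $B_0\le B\le n$. The minimum spanning forest of any graph with at most $Bn$ edges can be computed deterministically in $O(d)$ rounds, with $O(n/\log^d B)$ words per machine and $O(Bn)$ words in total.*

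Three choices of $B$ are of interest.

- For $m=n^{1+c}$, take $B=n^c$. This gives local space $O(n/\log^d n)$ and total space $O(m)$. The factor $c^{-d}$ can be absorbed by using $d+1$ in place of $d$.
- For any $m=\omega(n)$, take $B=m/n$. This gives constant rounds with $o(n)$ local space and total space $O(m)$.
- For an arbitrary graph, take $B=\max\{m/n,\,2^{\sqrt{\log n}}\}$ and double $d$. This gives local space $O(n/\log^d n)$ and total space $O(m)+n^{1+o(1)}$.

### 5.2 Clustering Without a Large Machine

Let $G$ be connected, and let $T$ be its MST, rooted at any vertex.

**Theorem 9.** *The levels of all edges of $T$, and hence the affinity hierarchy of $G$, can be computed deterministically in $O(R)$ rounds on $M$ machines with $O(S)$ words each. Afterwards, for any $\kappa$, the affinity and single-linkage clusterings with $\kappa$ clusters can be labeled in $O(1)$ rounds. In particular, the bounds of Corollary 8 hold for both clusterings.*

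The proof uses two tools for trees.

**Lemma 10.** *An Euler tour of $T$, with the position of every step, can be computed in $O(R)$ rounds. Given the tour and any $D\subseteq E(T)$, the components of $T-D$ can be labeled in $O(1)$ rounds.*

**Lemma 11.** *Given the tour and an integer $z\ge1$, in $O(1)$ rounds we can choose $O(n/z+1)$ vertices, called terminals, and partition $E(T)$ into $O(n/z+1)$ subtrees, called pieces. Each piece has at most $2z$ edges and at most two terminals. Each nonterminal vertex lies in exactly one piece.*

In one phase of affinity clustering, the rest of the tree influences a piece through only two bits. The behavior of a piece over $\log t$ phases therefore has a description of size $O(t^2)$, whatever the size of the piece. For $z\approx t^3$, all these descriptions fit on one machine.

## 6 Limits of Path Joining

We close with evidence that the expression $R$ is the right one.

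**Definition 2** (Path-joining algorithm). *The input is a Hamiltonian cycle on $[n]$. A record is a subpath of the input with at least one edge, or the whole cycle. Initially the single edges are known.*

*For every round $r$ and machine $j\in[M]$, the algorithm chooses a family $\mathcal A_{r,j}$ of potential records, possibly at random but independently of the input. In round $r$, machine $j$ receives all known records in $\mathcal A_{r,j}$. Every record that is a union of records received by one machine in that round becomes known, and stays known.*

*The algorithm succeeds if no machine receives more than $S$ records in a round, and some record with more than $n/2$ edges becomes known.*

A record costs one unit regardless of its length. The definition allows routing by hashed endpoints, as in pointer doubling and HyperCube joins. It does not allow input-dependent routing such as sorting.

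**Theorem 12.** *There is an absolute constant $t_0$ such that, whenever $M\ge t=n/S\ge t_0$, a path-joining algorithm that succeeds with probability at least $1/2$ on every cycle uses more than $(R-1)/16$ rounds.*

For polynomial $M$, constant rounds in this class force $t\le\log^{O(1)}n$. Whether an unrestricted algorithm can do better remains open.

## References

[1] F. Afrati, J. Ullman. Optimizing joins in a map-reduce environment. EDBT 2010.

[2] A. Andoni, Z. Song, C. Stein, Z. Wang, P. Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.

[3] S. Assadi, X. Sun, O. Weinstein. Massively parallel algorithms for finding well-connected components in sparse graphs. PODC 2019. arXiv:1805.02974, Theorem 2.

[4] M. Bateni, S. Behnezhad, M. Derakhshan, M. Hajiaghayi, R. Kiveris, S. Lattanzi, V. Mirrokni. Affinity clustering: hierarchical clustering at scale. NIPS 2017.

[5] P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS 2013.

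[6] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni, W. Schudy. Massively parallel computation via remote memory access. SPAA 2019.

[7] S. Behnezhad, L. Dhulipala, H. Esfandiari, J. Łącki, V. Mirrokni, W. Schudy. Parallel graph algorithms in constant adaptive rounds: theory meets practice. PVLDB 2020.

[8] S. Coy, A. Czumaj. Deterministic massively parallel connectivity. STOC 2022.

[9] O. Fischer, A. Horowitz, R. Oshman. Massively parallel computation in a heterogeneous regime. PODC 2022.

[10] H. Gazit, G. Miller, S.-H. Teng. Optimal tree contraction in the EREW model. In *Concurrent Computations*, 1988.

[11] M. Goodrich. Communication-efficient parallel sorting. SIAM J. Comput., 1999.

[12] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.

[13] S. Im, B. Moseley. A conditional lower bound on graph connectivity in MapReduce. arXiv:1904.08954.

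[14] T. Jurdziński, K. Nowicki. MST in O(1) rounds of Congested Clique. SODA 2018.

[15] S. Lattanzi, B. Moseley, S. Suri, S. Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. SPAA 2011.

[16] M. Luby. Removing randomness in parallel computation without a processor penalty. JCSS, 1993.

[17] K. Nowicki. A deterministic algorithm for the MST problem in constant rounds of Congested Clique. STOC 2021. arXiv:1912.04239.

[18] E. Oh, H. Shin. Constant-round massively parallel algorithms for approximate MSTs in metric spaces. arXiv:2611.06092.

[19] R. Tarjan, U. Vishkin. An efficient parallel biconnectivity algorithm. SIAM J. Comput., 1985.

## A Appendix

### A.1 Section 4

*Proof of Lemma 1.* Each edge taken is the lightest edge of a cut, so it belongs to $\mathrm{MSF}(H)$. If the search stops with $|A_v|<k$, then no edge leaves $A_v$. Hence $A_v$ is a component, and the edges taken span it.

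At any step, a vertex $u\in A$ has fewer than $k$ edges into $A$, because $H$ is simple. So if some edge at $u$ leaves $A$, the lightest such edge is among the $k$ lightest edges at $u$. ∎

*Proof of Lemma 2.* Let $H'$ be the multigraph obtained from the identifications, before any edges are removed. Loops and heavier parallel edges are never in a minimum spanning forest, so $\mathrm{MSF}(H')=\mathrm{MSF}(H/\varphi)$.

If $e\notin\mathrm{MSF}(H)$, its endpoints are connected by lighter edges. This remains true in $H'$, so $e\notin\mathrm{MSF}(H')$. Thus $F\cup\mathrm{MSF}(H')\subseteq\mathrm{MSF}(H)$.

Conversely, let $e\in\mathrm{MSF}(H)\setminus F$. Let $X$ be the vertex set of the component of $\mathrm{MSF}(H)-e$ containing one endpoint of $e$. Then $e$ is the lightest edge of $H$ leaving $X$. No edge of $F$ leaves $X$, and vertices with the same image are connected in $F$. Hence $X$ is a union of classes of $\varphi$. It therefore defines a cut of $H'$ with the same edges, and $e\in\mathrm{MSF}(H')$. ∎

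### A.2 Section 5.1

We first record three properties of $k$:
$$\log_k t\le 2R,\qquad k^2\le S,\qquad nk^2=O(MS).\tag{1}$$

If the minimum in the definition of $k$ equals $\lfloor t\rfloor$, then $k\ge\sqrt t$ and $\log_k t\le2$. Otherwise $1+\log_t M\le4k+5\le k^2$, so $\log k\ge\frac12\log(1+\log_t M)$. This proves the first property.

The other two are immediate for $k=81$. If $k>81$, then
$$k\le t\qquad\text{and}\qquad t^{4k}\le M.\tag{2}$$
Hence $k=O(\log n)$, which gives $k^2\le S$ for large $n$. Also $MS\ge nt^{4k-1}\ge nk^2$.

*Proof of Lemma 5.* If $k=81$, run all executions in step, with one batch of lookups per read.

Suppose $k>81$. Pad every execution to exactly $k$ reads by repeating its last read. Divide the table into $g$ blocks of at most $b=\lfloor S/k^2\rfloor\ge S/(2k^2)$ consecutive cells. By (2),
$$g\le\lceil 2n/b\rceil\le4tk^2+1\le5t^3\le t^4,\qquad\text{so}\qquad g^k\le M.$$

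Assign a separate machine to each tuple $(i_1,\dots,i_k)\in[g]^k$. This machine fetches blocks $i_1,\dots,i_k$. The requests depend only on its index, and the answers occupy $k\cdot b\cdot O(k)=O(S)$ words. So the fetching takes $O(1)$ rounds.

The machine now runs the procedure from each cell of block $i_1$ in turn. It abandons an execution as soon as, for some $j$, the $j$-th read falls outside block $i_j$. Until then it has all the data that the execution needs.

The true execution from a cell determines one sequence of blocks. The machine assigned to this sequence completes the execution, and no other machine does. Each machine produces $O(bk)=O(S)$ words of output. ∎

*Proof of Lemma 6.* Let $\lambda=\lceil\log 2n\rceil$, and regard $[2n]$ as a subset of the field $\mathbb F_{2^\lambda}$. Choose $p=2^{-j}$ with $k^{-1/2}\le p<2k^{-1/2}$. For a seed $(\alpha,\beta)\in\mathbb F_{2^\lambda}^2$, put $u\in U$ in $C$ when the first $j$ bits of $\alpha u+\beta$ are zero.

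For a uniform seed, these events have probability $p$ and are pairwise independent. Thus $|A_v\cap C|$ has mean $kp$ and variance at most $kp$. By Chebyshev's inequality, it is zero with probability at most $1/(kp)$. Write $\Phi$ for the left side of the claimed inequality. Since $k\ge81$,
$$\mathbb E[\Phi]\le pN+\frac N{kp}\le\frac{3N}{\sqrt k}\le\frac N{k^{1/4}}.$$

It remains to find a seed with $\Phi\le\mathbb E[\Phi]$. The quantity $\Phi$ is a sum of indicators, one per element and one per set. Store each element and each set on a single machine, which is possible by (1).

Fix the seed $\lfloor\log S\rfloor$ bits at a time. For each of the at most $S$ values of the next chunk, every machine sums its indicators over all completions of the seed. There are $O(n^2)$ seeds, so this takes polynomial time, and each sum fits in $O(1)$ words. Aggregate the sums by chunk value, and broadcast a value with the least total. The conditional expectation of $\Phi$ does not increase. After $O(1/\delta)$ steps the seed is fixed and known to all machines. ∎

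*Proof of Lemma 7.* We maintain the invariant
$$\mathrm{MSF}(G)=F\cup\mathrm{MSF}(H).$$
By Lemma 1, the edges taken in step (b) lie in $\mathrm{MSF}(H)$. Step (c) deletes exactly the components with fewer than $k$ vertices, and their MSTs have just been added to $F$. Every remaining vertex $v$ is connected to $\varphi(v)\in A_v$ by the edges of its own search. So Lemma 2 preserves the invariant, and the output is correct.

Every image of $\varphi$ is a leader or a vertex whose set contains no leader. By Lemma 6, each iteration divides the number of vertices by at least $k^{1/4}$. By (1), there are at most $\lceil4\log_k t\rceil=O(R)$ iterations.

The graph $H$ stays simple, has at most $m$ edges, and has vertex names in $[n]$. Step (b) takes $O(1)$ rounds by Lemmas 1 and 5, and step (d) by Lemma 6. The other steps consist of sorting and lookups on $O(m+nk)=O(MS)$ words. We remove duplicates from $F$ after each iteration, so $|F|<n$.

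For step 3, pad $H$ to exactly $S$ vertices and number them consecutively. Join any two consecutive nonadjacent vertices by a dummy edge heavier than all real edges, and replace weights by ranks. The resulting graph is connected and has at most $m+S$ edges. The real edges of its MST form $\mathrm{MSF}(H)$. Theorem 3 computes this MST in $O(1)$ rounds within our space bounds.

To label components, let every input vertex track its current image, using one lookup per iteration. Identifications neither merge nor split components, and the name of an image is an input vertex of the same component. A component deleted in step (c) is labeled $\min A_v$. The final forest $\mathrm{MSF}(H)$ fits on one machine, which labels each remaining component by its smallest name. ∎

*Proof of Corollary 8.* Take $S=\lceil n/\log^d B\rceil$ and $M=\lceil(B+1)n/S\rceil$. For large $B_0$, the assumptions of the model hold with $\delta=1/2$. We have $t\le\log^d B$ and $M\ge B$, so
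$$\log_t M\ge\frac{\log B}{d\log\log B}\ge\sqrt{\log B}.$$
Hence $R\le1+2d$, and Theorem 4 applies. ∎

### A.3 Section 5.2

*Proof of Lemma 10.* Replace each edge by two opposite arcs. Let the successor of $(u,v)$ be $(v,u')$, where $u'$ follows $u$ in the cyclically sorted adjacency list of $v$. This defines an Euler tour [19]. Cutting it at the root gives a linked list of fewer than $2n$ arcs. We compute the distance from each element to the tail, allowing links to carry lengths.

Suppose the current list has $N$ elements. Let $A_v$ consist of $v$ and its next $k-1$ elements, stopping early at the tail. Lemma 5 finds these sets and the distances from $v$ to their members. Apply Lemma 6 to the sets of size $k$. Keep the leaders, the elements whose set has size $k$ and contains no leader, and the tail. At most $N/k^{1/4}+1$ elements are kept, and every $A_v$ contains one.

With $k$ nonadaptive lookups, each $v$ learns the first kept element at or after it, and its distance. Each kept element other than the tail obtains its new link from its old successor. After $O(R)$ repetitions the list has $O(S)$ elements, and one machine ranks it. We recover the other distances in reverse order, with one lookup per element at each stage. The list sizes decrease geometrically, so the stored pointers occupy $O(n)$ words.

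Now let $D$ be given. Assign $+1$ to each step that descends an edge of $D$, $-1$ to each step that ascends one, and $0$ to the others. The prefix sum $h$ at the first visit to a vertex $v$ counts the edges of $D$ on the path from the root to $v$.

If $h=0$, then $v$ lies in the root component. Otherwise, its component is identified by the lowest edge of $D$ on that path. The descent of this edge is the last $+1$ step with prefix sum $h$ up to the first visit to $v$, since later $+1$ steps inside its subtree have larger prefix sums. Sorting by (prefix sum, position), followed by one prefix operation, finds this step for all $v$. ∎

*Proof of Lemma 11.* Compute depths by prefix sums, and cut the tour into $O(n/z+1)$ segments of at most $z$ steps. Let $X$ be the set of vertices at segment ends. Let the terminal set $W$ consist of $X$ and the shallowest vertex of each segment. Then $|W|=O(n/z+1)$, and $W$ contains the root.

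The shallowest vertex on a stretch of the tour is the lowest common ancestor of its two ends. Hence $W=\{\mathrm{lca}(x,y):x,y\in X\}$. The lowest common ancestor of any set is that of some two of its members, so $W$ is closed under lca.

Relate two edges if they share a nonterminal endpoint, and call the classes of the transitive closure *bridges*. Lemma 10, with $D$ the set of edges incident to $W$, identifies them. An edge between two terminals is a bridge by itself.

A bridge is a subtree in which every terminal has degree one. Its top vertex is a terminal, since otherwise the parent edge of that vertex would be in the bridge. It has at most one other terminal, because the lca of two others would be a terminal of degree at least two in the bridge.

The tour therefore traverses a bridge in at most two stretches, neither with a terminal in its interior. Each stretch lies within a segment, and each edge is traversed twice. So a bridge has at most $z$ edges.

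A bridge with two terminals is determined by the parent edge of its lower terminal. There are fewer than $|W|$ such bridges, and each becomes a piece.

For each $w\in W$, list the bridges whose only terminal is $w$. Let $s$ be the number of edges preceding a bridge in this list, and merge bridges with equal $\lfloor s/z\rfloor$. Each group is a subtree with at most $2z$ edges, and becomes a piece. There are at most $|W|+n/z$ groups. ∎

*Proof of Theorem 9.* Compute $T$ and its tour by Theorem 4 and Lemma 10.

If $t>n^{1/4}$, then $\log_t M\le12$ and $R=\Omega(\log n)$. We run the at most $\log n$ phases one by one. Each takes $O(1)$ rounds, by Lemma 10 and a minimum aggregation per cluster.

Suppose $t\le n^{1/4}$. Put $L=\lceil\log t\rceil$ and $z=\lceil t^3\rceil\le S$. Apply Lemma 11, and store each piece on a single machine.

**States.** The *state* of a piece $P$ is the set $Q$ of its edges selected so far. Its *fragments* are the components of $(V(P),Q)$. The *offer* of a fragment is its lightest incident edge in $E(P)\setminus Q$, if there is one. Since $T$ is a tree, every unselected edge joins two different clusters. This has two consequences.

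- A fragment without a terminal is a whole cluster, and all its incident edges lie in $P$. It selects its offer.
- A cluster with a terminal is a union of fragments that each contain a terminal. It selects the lightest of their offers.

So the next state of $P$ is determined by $Q$ and one bit per terminal of $P$. The bit says whether the cluster of that terminal selects the offer of the fragment of $P$ containing it.

**Tables.** Each piece enumerates all histories of these bits over fewer than $L$ phases. For each history it computes the resulting state. It records the offers of the fragments containing its terminals, and whether two terminals share a fragment. A table has $O(4^L)=O(t^2)$ words. All tables together have
$$O\big((n/z+1)\,t^2\big)=O(S)$$
words. We send them, with the terminal names, to one machine.

**Simulation.** Suppose this machine knows the true history of every piece before some phase. The tree path between two terminals splits into paths through pieces with two terminals. The two lie in the same cluster exactly when each of these pieces has its terminals in one fragment. The tables thus give the partition of the terminals into clusters.

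The machine takes the lightest offer in each such cluster, which determines the next bits of every piece. By induction, it obtains the true histories for $L$ phases without communication. It sends each piece its history. The pieces replay their histories and output all levels up to $L$.

**Remaining phases.** Each phase at least doubles the smallest cluster size, until one cluster remains. After $L$ phases there are thus at most $n/t=S$ clusters. Label them by Lemma 10. Send the fewer than $S$ unselected edges, with the labels of their endpoints, to one machine, which runs the remaining phases.

Finally, either clustering with $\kappa$ clusters is obtained by sorting the tree edges as in Section 3 and applying Lemma 10 to the last $\kappa-1$. ∎

### A.4 Section 6

*Proof of Theorem 12.* Let the input be $v_1v_2\cdots v_nv_1$ for a uniformly random permutation. Edge $x$ means $v_xv_{x+1}$, with indices modulo $n$. Fix the algorithm's random choices so that it succeeds with probability at least $1/2$ over the input.

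By induction on $r$, whether a record of the input is known after $r$ rounds depends only on that record. We may therefore prune each $\mathcal A_{r,j}$ so that machine $j$ receives exactly those members that occur in the input.

Let $\rho$ be the number of rounds, and set
$$q=\lceil2\log_t M\rceil+2,\qquad \ell_r=(2q)^r .$$
Assume for a contradiction that $\ell_\rho\le t^{1/4}$.

**Short records.** Fix a round $r$ and a machine $j$, and write $\ell=\ell_{r-1}$. Say that $(r,j)$ *covers* $x$ if machine $j$ receives in round $r$ a record that contains edge $x$ and has at most $\ell$ edges. This event depends only on the window $v_{x-\ell+1},\dots,v_{x+\ell}$. Its probability $p$ does not depend on $x$.

Consider $s\le q$ disjoint windows, with $w=2\ell s\le n^{1/4}$ vertices in total. Each window has at most $pn^{2\ell}$ labelings that give coverage. Hence
$$\Pr[\text{all $s$ edges are covered}]\le\frac{p^s n^w}{n(n-1)\cdots(n-w+1)}\le\frac{p^s}{1-w^2/n}\le(1+2n^{-1/2})\,p^s.\tag{3}$$

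We claim that $p\le t^{-1/2}$. Suppose not, and let $Z$ count the covered edges, so that $\mathbb E Z=pn$. Each window meets fewer than $4\ell$ windows. By (3) with $s=2$,
$$\operatorname{Var}Z\le4\ell pn+2n^{-1/2}(pn)^2 .$$
Chebyshev's inequality gives
$$\Pr[Z\le pn/2]\le\frac{16\ell}{pn}+8n^{-1/2}\le24n^{-1/4}<\frac12$$
for large $t_0$. When $Z>pn/2$, the machine receives at least $Z/\ell>n/(2t^{3/4})\ge S$ records, and the algorithm fails. This contradicts the success probability and proves the claim.

Call $x$ *$r$-bad* if, for some $j$, the pair $(r,j)$ covers all of
$$x,\ x+2\ell_{r-1},\ \dots,\ x+2(q-1)\ell_{r-1}.$$
These edges have disjoint windows. By (3) and a union bound over the machines,
$$\Pr[x\text{ is $r$-bad}]\le2Mt^{-q/2}\le2/t.\tag{4}$$

**Long records.** We prove the following by induction on $r$. If edge $y$ lies in a record that is known after $r$ rounds and has more than $\ell_r$ edges, then for some $i\le r$ there is an $i$-bad edge within distance $\ell_1+\dots+\ell_r$ of $y$.

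For $r=0$ there is no such record. For $r\ge1$, the induction hypothesis applies directly if the record was known earlier. Otherwise the record is a union of records received by a machine $j$ in round $r$. Choose an interval $I$ of $\ell_r$ of its edges that contains $y$.

If one of the received records has more than $\ell_{r-1}$ edges and shares an edge with $I$, apply the hypothesis to that shared edge, which is within distance $\ell_r$ of $y$. If none does, then $(r,j)$ covers all of $I$, and the first edge of $I$ is $r$-bad. This completes the induction.

We have $\ell_1+\dots+\ell_\rho\le2\ell_\rho$ and $\rho\le\ell_\rho$. By (4), a fixed edge ends up in a known record with more than $\ell_\rho$ edges with probability at most
$$\rho\,(4\ell_\rho+1)\cdot\frac2t\le10\,t^{-1/2}.$$
Success requires more than $n/2$ such edges. By Markov's inequality, it has probability at most $20t^{-1/2}<1/2$, a contradiction.

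Therefore $(2q)^\rho>t^{1/4}$. Since $2q\le4\log_t M+6\le(1+\log_t M)^4$, we conclude that
$$\rho>\frac{\log t}{16\log(1+\log_t M)}=\frac{R-1}{16}.\qquad∎$$
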